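# On the Worst-Case Consistency of Average Embeddings: Averaging Is Never Worse than Chance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency score of Bendada et al. measures how many of $k$ random items are retrieved by their own average embedding from a catalog of $N$ items. This paper asks how low the score can be. We prove that its minimum over all embeddings, in every dimension, is exactly the chance level $k/N$. More strongly, the ranks of the $k$ items are jointly at least as good as uniformly random ranks, in the stochastic order. The guarantee therefore covers every monotone ranking metric. It extends to recency weights, negative feedback, popularity-based sampling, and every pooling rule that maximizes a regularized total similarity. Within this class of rules, it characterizes the possible rank distributions. In contrast, item-specific weights can bring consistency down to $O(k^3/N^2)$. The main proof uses divided difference operators and contains the weak saturation theorem for complete hypergraphs as a special case.

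## 1 Introduction

Recommender systems often represent a playlist, a session, or a user by an average of item embeddings. Bendada et al. [3] proposed to test this representation by checking whether the average retrieves the items it was built from. Their score, $\text{Consistency}_k(\mathcal X)$, is close to 1 for small collections of high-dimensional embeddings with centered i.i.d. entries. On three music catalogs, however, it never exceeded 14%, 6%, and 2%, respectively.

These measurements raise a basic question: how badly can averaging fail? In particular, could some embedding make the average systematically avoid its own items, so that guessing at random would do better? Under the inner product, a vector need not even be its own nearest neighbor, so the answer is not evident.

We settle this question through the following contributions:

- Firstly, we prove that $\text{Consistency}_k(\mathcal X)\ge k/N$ for every catalog. This follows from a comparison of the whole set of ranks with a uniformly random set, which also holds for many other pooling rules.
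- Secondly, we extend the comparison to weighted averages, when weights are assigned independently of the items.
- Thirdly, we show that the bound is attained, and we determine all the rank distributions that these pooling rules can produce.
- Lastly, we study two departures from the model. Sampling by popularity preserves the guarantee, whereas item-specific weights can violate it by an unbounded factor.

Section 2 formulates the problem. Section 3 states the main results, Section 4 treats the two departures, and Section 5 concludes. Proofs appear in the appendices.

## 2 Problem Formulation and Evaluation

### 2.1 Preliminaries

Write $[N]=\{1,\dots,N\}$. A catalog is a list $\mathcal X=(X_1,\dots,X_N)$ of vectors in $\mathbb R^d$. A collection is a $k$-subset $U\subseteq[N]$, with average $\mu_U=\frac1k\sum_{i\in U}X_i$. We call its elements *members* and the other items *outsiders*.

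A query $z$ ranks the catalog by decreasing similarity $s(z,X_i)$, with ties going to the smaller index. Random tie-breaking is an average over relabelings of the catalog, so all our probabilistic lower bounds apply to it too.

A pooling rule assigns a query $z_U$ to each collection, the main case being $z_U=\mu_U$. Let $R(U)\subseteq[N]$ be the set of positions that the members occupy in the ranking of $z_U$. For uniformly random $U$, the score of [3] is
$$\text{Consistency}_k(\mathcal X)=\frac1k\,\mathbb E\,\big|R(U)\cap[k]\big|.$$
A ranking that ignores $U$ scores $k/N$.

### 2.2 Problem Formulation

#### 2.2.1 Can Averaging Be Worse than Chance?

One might argue that joining a collection can only help an item. This is false. Take $X_1=(1,0)$, $X_2=(4,-1)$, and $X_3=(0,2)$, with the inner product. Item 1 is ranked second for the collection $\{3\}$, but third for $\{1,3\}$. A proof must show that such losses are always compensated elsewhere in the catalog. Proposition 5 will exhibit a close variant of averaging for which they are not.

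#### 2.2.2 Related Work

The closest statement is in [3]. Under i.i.d. entries and a normal approximation, a given member outranks a given outsider with probability above $1/2$. This pairwise comparison does not control the top of the ranking. Other work studies when random, incoherent, or designed embeddings allow recovery from sums [7, 9, 10, 17]. We know of no earlier determination of the worst case over all embeddings.

In statistics, the expected training loss of an empirical risk minimizer is known to be optimistic [14], and prediction intervals calibrated on training residuals are known to undercover in typical cases [4]. An inequality between expected losses does not, however, imply an inequality between ranks.

Our proof draws on three existing ideas. Refitting to the best-fitting items improves the objective, as in the concentration step of robust estimation [15]. Linear independence bounds the size of triangular set systems, as in the weak saturation theorem of Frankl [8], Kalai [11], and Alon [1], which builds on Lovász [13]. Finally, we use the divided difference operators of the nil Hecke ring [12]. Equation (4) below is a dual form of the known action of a transposition on equivariant Schubert classes [6, 16]. Our contribution is to derive from these tools a comparison of entire rankings (Lemma 1), together with its consequences and a converse.

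### 2.3 Problem Evaluation

For two sets of positions $R=\{r_1<\dots<r_k\}$ and $R'=\{r'_1<\dots<r'_k\}$, write $R\le R'$ if $r_j\le r'_j$ for all $j$. This is the Gale order. A real function $g$ is a *monotone metric* if $R\le R'$ implies $g(R)\ge g(R')$. Examples include precision, recall, hit rate, and NDCG at any cutoff, as well as reciprocal rank, average precision, and AUC. We seek the worst case of all these metrics at once.

## 3 A Worst-Case Analysis of $\text{Consistency}_k(\mathcal X)$

### 3.1 Setting and Assumptions

We make no assumption on the catalog. We call a pooling rule *matched* to $s$ if there are a set $\mathcal Z$ of queries and a penalty $\Omega:\mathcal Z\to\mathbb R$, both independent of $U$, such that
$$z_U\in\arg\max_{z\in\mathcal Z}\Big\{\sum_{i\in U}s(z,X_i)-\Omega(z)\Big\}.\tag{1}$$
This covers the following cases:

- Averaging with the inner product, which is the setting of [3], by taking $\Omega(z)=k\|z\|^2/2$. For unit-norm items, this is also cosine retrieval.
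- Averaging with $s(z,x)=-D_F(x,z)$ and $\Omega=0$, where $D_F(x,z)=F(x)-F(z)-\langle\nabla F(z),x-z\rangle$ is a Bregman divergence [2]. Euclidean retrieval is a special case.
- Coordinatewise medians with the $\ell_1$ distance.
- Any exact minimizer $z_U$ of a regularized empirical loss $-s$, convex or not.

### 3.2 Main Results and Interpretations

**Proposition 1.** *For every catalog, every $k\in[N]$, and every matched pooling rule, there is a permutation $b$ of the $k$-subsets of $[N]$ such that*
$$R(U)\le b(U)\quad\text{for every }U.$$
*Consequently, if $U$ and $V$ are uniform $k$-subsets, every monotone metric $g$ satisfies*
$$\mathbb P\big(g(R(U))\ge t\big)\ \ge\ \mathbb P\big(g(V)\ge t\big)\quad\text{for all }t.$$
*In particular, $\text{Consistency}_k(\mathcal X)\ge k/N$.*

Thus averaging can be coupled with random guessing so that it never does worse, on any outcome and for any monotone metric. For instance, at every cutoff $m$, the number of retrieved members stochastically dominates a hypergeometric variable. At least one member is retrieved with probability at least $1-\binom{N-m}{k}/\binom Nk$.

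Many systems weight a history by recency, or subtract disliked items. To cover them, fix real weights $a_1\ge\dots\ge a_N$, possibly zero or negative, and let $W$ be the set of distinct rearrangements of $a=(a_1,\dots,a_N)$. An element $w\in W$ gives weight $w_i$ to item $i$. We assume that its query satisfies
$$z_w\in\arg\max_{z\in\mathcal Z}\Big\{\sum_{i=1}^N w_i\,s(z,X_i)-\Omega(z)\Big\}.\tag{2}$$
For the inner product and $\Omega(z)=\|z\|^2/2$, this is the weighted sum $z_w=\sum_iw_iX_i$.

Let $\pi(w)\in W$ list the weights in the order in which $z_w$ ranks the items. Write $v\preceq v'$ if $v$ is obtained from $v'$ by zero or more exchanges of adjacent entries, each moving a larger entry ahead of a smaller one. This is the weak order on $W$.

**Proposition 2.** *For every catalog and every rule satisfying (2), there is a permutation $b$ of $W$ such that $\pi(w)\preceq b(w)$ for every $w\in W$.*

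When the weights are assigned to items uniformly at random, the ranking therefore agrees with them at least as well as a random ranking does. This holds in distribution for every metric that respects adjacent improvements, such as graded NDCG or Kendall's $\tau$.

The next result shows that Proposition 1 cannot be improved.

**Proposition 3.**

1. *For all $N$, $d$, and $k\in[N]$, there is a catalog of distinct vectors in $\mathbb R^d$ for which averaging with the inner product makes $R(U)$ exactly uniform. If $k\ge3$ and $d\ge2$, the vectors can have unit norm.*
2. *Let $2\le k<N$, and let $f$ be any map on $k$-subsets with $f(U)\le U$ for all $U$. There are a catalog in $\mathbb R^N$ and a smooth, strictly convex function $F$ for which averaging with $s(z,x)=-D_F(x,z)$ gives $R(U)=f(U)$ for all $U$.*

By the first part, in the setting of [3],
$$\min_{\mathcal X}\ \text{Consistency}_k(\mathcal X)=\frac kN,$$
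and a single catalog minimizes the expectation of every monotone metric. For $k\ge3$, normalizing the embeddings does not raise this minimum.

The second part is a converse. For $2\le k<N$, a list of $\binom Nk$ rank sets arises from a matched rule if and only if it can be paired with the list of all $k$-subsets as in Proposition 1. No further constraint holds across this class, even when pooling is restricted to the arithmetic mean.

## 4 From Theory to Practice

### 4.1 Sampling by Popularity

Users do not choose items uniformly. Suppose that $u_1,\dots,u_k$ are drawn independently from an arbitrary distribution $P$ on $\mathbb R^d$. Let $z$ be their average or, more generally, any symmetric measurable function of the sample that maximizes $\sum_js(z,u_j)-\Omega(z)$. In either case we require the rule to be matched to a measurable similarity $s$. The natural rank of $u_j$ is now the popularity mass ahead of it:
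$$Q_j=P\{x:\ s(z,x)>s(z,u_j)\}.$$

**Proposition 4.** *Let $Q_{(1)}\le\dots\le Q_{(k)}$ be the sorted values of the $Q_j$. Let $T_{(1)}\le\dots\le T_{(k)}$ be the order statistics of $k$ independent uniform variables on $[0,1]$. For every continuous, coordinatewise nondecreasing $\varphi:[0,1]^k\to\mathbb R$,*
$$\mathbb E\,\varphi(Q_{(1)},\dots,Q_{(k)})\le\mathbb E\,\varphi(T_{(1)},\dots,T_{(k)}).$$
*In particular, $Q_{(j)}$ is stochastically at most $\mathrm{Beta}(j,k+1-j)$.*

This result also applies outside recommendation. If $-s$ is a loss, then $Q_{(j)}$ is the probability that a fresh loss falls below the $j$-th smallest training loss. For continuous losses, a threshold computed from $k$ held-out points would give exactly the Beta law. Calibrating on the training data therefore gives stochastically no more coverage than calibrating on held-out data. This holds for every exact empirical risk minimizer and every sample size, without convexity or moment assumptions.

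### 4.2 Item-Specific Weights

Proposition 2 attaches weights to the slots of a history. Another practice attaches a weight $\lambda_i>0$ to each item, as in inverse-frequency weighting, and uses the query $\sum_{i\in U}\lambda_iX_i$. Cosine retrieval from an average of unnormalized vectors is of this kind: it ranks the unit vectors $X_i/\|X_i\|$, pooled with weights $\|X_i\|$.

**Proposition 5.**

1. *For $2\le k\le N-2$, there are a catalog in $\mathbb R^2$ and positive item weights for which inner product retrieval has consistency at most $k^3/(N(N-1))$.*
2. *For $N\ge2k$ and any catalog of nonzero vectors, ranking by $\langle\mu_U,X_i\rangle/\|X_i\|$ has consistency at least $k/(e(N-k+1))$.*

For $N\gg k^2$, the first score is a vanishing fraction of chance. The example uses extreme weights, so it shows the absence of a guarantee and does not predict typical behavior. There is a simple remedy: if $\lambda_iX_i$ is used for both pooling and retrieval, Proposition 1 applies again. By the second part, the particular mismatch created by cosine retrieval costs at most a factor $e$. We do not know whether any loss is necessary in that case.

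## 5 Conclusion

Whatever the embeddings, an average ranks its own items at least as well as chance, and the bound is exact. The property behind this guarantee is that pooling maximizes the same similarity that retrieval uses. It survives recency weighting and popularity-based sampling, but can fail under item-specific weights. Two questions remain open: the exact minimum for cosine retrieval from unnormalized averages, and which of the distributions in Proposition 3 the inner product alone can realize.

## Appendix

## A Proof of Propositions 1 and 2

### A.1 Preliminaries

The symmetric group $S_N$ acts on $W$ by $(\rho w)_{\rho(p)}=w_p$. A ranking is a permutation $\sigma$, where $\sigma(p)$ is the item in position $p$. The weights read in ranked order then form the vector $\sigma^{-1}w$.

A *$\sigma$-promotion* of $w$ exchanges two entries $w_{\sigma(p)}<w_{\sigma(q)}$ with $p<q$, not necessarily adjacent. When $\sigma$ is the identity, we simply say *promotion*. If $u$ is a promotion of $v$, then $\sigma u$ is a $\sigma$-promotion of $\sigma v$.

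Let $\tau_p$ be the transposition $(p\ \,p+1)$. The number $\ell(\rho)$ of inversions of $\rho$ is also the least length of a word in the $\tau_p$ with product $\rho$. Words of that length are called reduced. We use three standard facts [5, Chapters 1–3].

- **(F1)** Any two reduced words for $\rho$ are connected by the moves $\tau_p\tau_q=\tau_q\tau_p$ for $|p-q|>1$ and $\tau_p\tau_{p+1}\tau_p=\tau_{p+1}\tau_p\tau_{p+1}$.
- **(F2)** If $\rho(q)>\rho(q+1)$, some reduced word for $\rho$ ends with $\tau_q$.
- **(F3)** The product of a proper subword of a reduced word for $\rho$ lies strictly below $\rho$ in the Bruhat order. That is, it is reached from $\rho$ by steps $\gamma\mapsto(p\ q)\gamma$ with $p<q$ and $\gamma^{-1}(p)>\gamma^{-1}(q)$.

For $v\in W$, let $\operatorname{inv}(v)=|\{(p,q):p<q,\ v_p<v_q\}|$. Suppose $\rho a=v$. Since $a$ is nonincreasing, a pair $p<q$ with $v_p\ne v_q$ is an inversion of $\rho^{-1}$ exactly when $v_p<v_q$. Hence $\ell(\rho)\ge\operatorname{inv}(v)$. Equality holds for exactly one such permutation, denoted $\rho_v$: the one that is increasing on each block of equal entries of $a$. Every other $\rho$ with $\rho a=v$ has an index $q$ with $a_q=a_{q+1}$ and $\rho(q)>\rho(q+1)$.

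### A.2 A Matching Lemma

**Lemma 1.** *Assign a ranking $\sigma_w$ to each $w\in W$. Suppose that there is a map $H$ from $W$ to a totally ordered set such that $H(v)>H(w)$ whenever $v$ is obtained from $w$ by one or more $\sigma_w$-promotions. Then there is a permutation $b$ of $W$ with $\sigma_w^{-1}w\preceq b(w)$ for all $w$.*

*Proof.* We construct two bases of one vector space, and read $b$ from the determinant of the change of basis.

Let $K=\mathbb Q(t_1,\dots,t_N)$, on which $S_N$ acts by $\rho(t_i)=t_{\rho(i)}$. Let $E$ be the $K$-vector space with basis $(\delta_w)_{w\in W}$. The group acts additively on $E$ by
$$\rho(c\,\delta_w)=\rho(c)\,\delta_{\rho w},\qquad c\in K.$$
Define the additive operators
$$\partial_p=\frac1{t_p-t_{p+1}}\,(1-\tau_p).$$
We have $\tau_p\partial_p=\partial_p$, so $\partial_p^2=0$. The operators $\partial_p$ and $\partial_q$ commute when $|p-q|>1$. Expanding either $\partial_p\partial_{p+1}\partial_p$ or $\partial_{p+1}\partial_p\partial_{p+1}$ gives
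$$\frac{1}{(t_p-t_{p+1})(t_p-t_{p+2})(t_{p+1}-t_{p+2})}\sum_\gamma\operatorname{sgn}(\gamma)\,\gamma,$$
where $\gamma$ runs over the permutations of $\{p,p+1,p+2\}$.

By (F1), the product $\partial_\rho$ of these operators along a reduced word depends only on $\rho$. If $\ell(\tau_p\rho)>\ell(\rho)$, then $\partial_p\partial_\rho=\partial_{\tau_p\rho}$. Otherwise $\rho$ has a reduced word starting with $\tau_p$, and $\partial_p\partial_\rho=0$. We set
$$\xi_v=\partial_{\rho_v}\delta_a,\qquad v\in W.$$

*Step 1: the $\xi_v$ are triangular.* We claim that
$$\xi_v=c_v\delta_v+\sum_u c_{v,u}\,\delta_u,\qquad c_v\ne0,\tag{3}$$
where each $u$ in the sum is obtained from $v$ by one or more promotions.

Expand $\partial_{\rho_v}$ along a reduced word and move all scalars to the left. Each subword, with product $\gamma$, contributes a nonzero multiple of $\delta_{\gamma a}$. The full word contributes to $\delta_v$. A proper subword has $\ell(\gamma)<\operatorname{inv}(v)$, so $\gamma a\ne v$. Moreover, each step in (F3) exchanges the entries
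$$(\gamma a)_p=a_{\gamma^{-1}(p)}\le a_{\gamma^{-1}(q)}=(\gamma a)_q,$$
so it is either a promotion or leaves the vector unchanged. This proves (3). Since promotions strictly decrease $\sum_pp\,v_p$, the $\xi_v$ form a basis of $E$.

*Step 2: permutations move the $\xi_v$ only upward in the weak order.* If $\rho\ne\rho_{\rho a}$, then by Section A.1 and (F2), $\rho$ has a reduced word ending with some $\tau_q$ that fixes $a$. Since $\partial_q\delta_a=0$, we get $\partial_\rho\delta_a=0$.

It follows that $\partial_p\xi_v=0$, unless $\tau_p\rho_v=\rho_{\tau_pv}$ and this permutation has length $\operatorname{inv}(v)+1$. In that case $\partial_p\xi_v=\xi_{\tau_pv}$ and $\operatorname{inv}(\tau_pv)>\operatorname{inv}(v)$. The latter means $v_p>v_{p+1}$, so $v\preceq\tau_pv$. By the definition of $\partial_p$,
$$\tau_p\xi_v=\xi_v-(t_p-t_{p+1})\,\partial_p\xi_v.\tag{4}$$
Thus $\tau_p\xi_v$ lies in $E_v=\operatorname{span}_K\{\xi_u:v\preceq u\}$. If $v\preceq u$ and $c\in K$, then $\tau_p(c\,\xi_u)=\tau_p(c)\,\tau_p\xi_u\in E_u\subseteq E_v$. Therefore $E_v$ is stable under every $\tau_p$, and hence under $S_N$.

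*Step 3: a second basis.* For $w\in W$, put $v(w)=\sigma_w^{-1}w$ and
$$\eta_w=\sigma_w\,\xi_{v(w)}.$$
By (3), $\eta_w$ is a nonzero multiple of $\delta_w$ plus a combination of vectors $\delta_u$, where each $u$ is obtained from $w$ by one or more $\sigma_w$-promotions. All these $u$ satisfy $H(u)>H(w)$. Hence the $\eta_w$ are triangular with respect to $H$ and form a basis of $E$.

Write $\eta_w=\sum_uA_{w,u}\,\xi_u$. The matrix $A$ is invertible, so some term $\prod_wA_{w,b(w)}$ of its determinant is nonzero. By Step 2, $\eta_w\in E_{v(w)}$, so $A_{w,u}\neq0$ forces $v(w)\preceq u$. The permutation $b$ has the required property. ∎

### A.3 Application to Pooling

Let $\sigma_w$ be the ranking produced by $z_w$, and let $\Phi(w)$ be the maximum value in (2). Order the pairs
$$H(w)=\Big(\Phi(w),\ -\sum_i i\,w_i\Big)$$
lexicographically. Suppose that $v$ is obtained from $w$ by one or more $\sigma_w$-promotions. Each promotion moves the larger weight to an item at least as similar to $z_w$. Therefore
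$$\Phi(v)\ \ge\ \sum_iv_i\,s(z_w,X_i)-\Omega(z_w)\ \ge\ \Phi(w).$$
If $\Phi(v)=\Phi(w)$, every promotion involved two tied items, and so moved the larger weight to the smaller index. The second coordinate of $H$ then increased strictly. In all cases $H(v)>H(w)$, and Lemma 1 gives Proposition 2.

For Proposition 1, let $a$ consist of $k$ ones followed by $N-k$ zeros. Then $w$ is the indicator of a collection $U$, and $\pi(w)$ is the indicator of $R(U)$. Each adjacent improvement lowers one position by one, so $\pi(w)\preceq b(w)$ gives $R(U)\le b(U)$. When $U$ is uniform, so is $b(U)$, which gives the comparison for monotone metrics. Taking $g(R)=|R\cap[k]|/k$ yields $\text{Consistency}_k(\mathcal X)\ge k/N$. ∎

### A.4 Relation to Weak Saturation

Suppose that the missing edges of a $k$-uniform hypergraph on $[N]$ can be added one at a time, each completing a clique on $k+m$ vertices. The theorem of [1, 8, 11] states that at most $\binom{N-m}k$ edges were missing.

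To recover it from Lemma 1, let $H$ be minus the time at which an edge appears. For an initial edge, rank its own vertices first. For an added edge $U$, rank the $m$ other vertices of its clique first, followed by $U$. Promotions then lead only to earlier edges. For each added edge, $b(U)$ must avoid $[m]$, and there are $\binom{N-m}k$ such sets. The classical theorem thus corresponds to one monotone metric, the hit rate at cutoff $m$.

## B Proof of Proposition 3

### B.1 Catalogs at Chance Level

Take $X_i=(i,0,\dots,0)$. Every average produces the ranking $N,N-1,\dots,1$, so $R(U)$ is uniform.

For unit vectors, let $k\ge3$, $x_i=(2k)^i$, and $X_i=(\cos\varepsilon x_i,\ \sin\varepsilon x_i,\ 0,\dots,0)$. Fix $U$, and put $m=\max U$ and $\nu=\frac1k\sum_{i\in U}x_i$. As $\varepsilon\to0$,
$$\langle\mu_U,X_l\rangle=C-\frac{\varepsilon^2}2(x_l-\nu)^2+O(\varepsilon^4),$$
where $C$ does not depend on $l$. Moreover,
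$$x_{m-1}<\frac{x_m}k\le\nu<\frac{x_m}k+x_{m-1}=\frac{3x_m}{2k}\le\frac{x_m}2.$$
For small enough $\varepsilon$, the ranking is therefore $m-1,m-2,\dots,1,m,m+1,\dots,N$, for every $U$. Hence
$$R(U)=\{m\}\cup\{m-i:\ i\in U\setminus\{m\}\}.$$
This map is an involution on $k$-subsets, so $R(U)$ is uniform.

### B.2 Realizing a Prescribed Map

Let $X_1,\dots,X_N$ be the standard basis of $\mathbb R^N$, so that $\mu_U=\mathbf 1_U/k$.

Write $U=\{u_1<\dots<u_k\}$ and $f(U)=\{r_1<\dots<r_k\}$. Define a target ranking by placing $u_j$ in position $r_j$ and filling the other positions with the outsiders in increasing order. The number of outsiders ahead of $u_j$ is $r_j-j\le u_j-j$, and exactly $u_j-j$ outsiders have an index below $u_j$. Hence an outsider precedes a member only if it has a smaller index.

Let $c^U_i=-2^p$, where $p$ is the target position of item $i$, and let $n(U)=\sum_{i\in U}2^i$. If $n(V)>n(U)$, the largest element of $U\triangle V$ belongs to $V\setminus U$. In the target ranking of $U$, it comes after every element of $U\setminus V$. Since $2^p$ exceeds the sum of all smaller powers of two,
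$$\langle c^U,\mathbf 1_V-\mathbf 1_U\rangle\le-1.\tag{5}$$

For $\varepsilon>0$, consider the affine functions
$$L_U(z)=\varepsilon^{n(U)}\big(1+2\langle c^U,kz-\mathbf 1_U\rangle\big).$$
At the point $\mu_V$, they behave as follows:

- $L_V(\mu_V)=\varepsilon^{n(V)}>0$.
- If $n(U)<n(V)$, then $L_U(\mu_V)<0$ by (5).
- If $n(U)>n(V)$, then $L_U(\mu_V)=O(\varepsilon^{n(V)+1})$.

Fix $\varepsilon$ small enough that $L_V$ is the unique largest of these functions at $\mu_V$, for every $V$.

Next, choose $C>\max_{U,i}|L_U(X_i)|$ and add the $N$ affine functions $z\mapsto C(4z_i-3)$. They are negative at every $\mu_V$, because $k\ge2$. At every $X_i$, the maximum of the enlarged family $\mathcal L$ equals $C$. Define the smooth, strictly convex function
$$F_\beta(z)=\frac1\beta\Big(\|z\|^2+\log\sum_{L\in\mathcal L}\exp(\beta L(z))\Big).$$
As $\beta\to\infty$, we have $F_\beta(X_i)\to C$ and $\nabla F_\beta(\mu_U)\to2k\varepsilon^{n(U)}c^U$. Up to a term independent of $i$, the score $-D_{F_\beta}(X_i,\mu_U)$ equals
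$$\langle\nabla F_\beta(\mu_U),X_i\rangle-F_\beta(X_i)\ \longrightarrow\ 2k\varepsilon^{n(U)}c^U_i-C.$$
These limits decrease strictly with the target position. For large $\beta$, every $U$ therefore produces its target ranking, and $R(U)=f(U)$. ∎

## C Proof of Proposition 4

Extend the sample to an i.i.d. sequence $u_1,u_2,\dots$, and take its first $N$ terms as a catalog, with ties broken by an independent uniform order. Let $r_1<\dots<r_k$ be the positions of $u_1,\dots,u_k$ under their query $z$. By exchangeability and the symmetry of the rule, these positions have the same law as $R(U)$ for an independent uniform $U$.

Let $n_j<r_j$ be the number of catalog items that score strictly above the $j$-th best member. Applying Proposition 1 conditionally on the catalog and the tie order gives
$$\mathbb E\,\varphi\Big(\frac{n_1}N,\dots,\frac{n_k}N\Big)\le\mathbb E\,\varphi\Big(\frac{r_1}N,\dots,\frac{r_k}N\Big)\le\mathbb E\,\varphi\Big(\frac{v_1}N,\dots,\frac{v_k}N\Big),$$
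where $\{v_1<\dots<v_k\}$ is a uniform $k$-subset of $[N]$.

Now let $N\to\infty$. Conditionally on $u_1,\dots,u_k$, the law of large numbers gives $n_j/N\to Q_{(j)}$ almost surely. The vector $(v_j/N)_j$ converges in law to $(T_{(j)})_j$. Since $\varphi$ is bounded and continuous, the inequality passes to the limit. Finally, $T_{(j)}$ has law $\mathrm{Beta}(j,k+1-j)$. ∎

## D Proof of Proposition 5

### D.1 A Weighted Average Below Chance

Let $c=(k+1)/2$, $\beta_i=ci-i^2/2$, and $X_i=(M+\beta_i/M,\ i)$. As $M\to\infty$,
$$\langle X_m,X_l\rangle=C-\tfrac12(l-m-c)^2+O(M^{-2}),$$
where $C$ does not depend on $l$. Fix $M$ large enough that, for every $m\le N-k$, the top $k$ items for the query $X_m$ are $m+1,\dots,m+k$, with a strict gap to the rest.

Let $J=\{N-k+1,\dots,N\}$. Set $\lambda_i=1$ for $i\in J$ and $\lambda_i=B^i$ otherwise. For $U\ne J$, put $m=\max(U\setminus J)$. Then $B^{-m}\sum_{i\in U}\lambda_iX_i\to X_m$ as $B\to\infty$. For large $B$, every such $U$ therefore retrieves $\{m+1,\dots,m+k\}$.

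By the choice of $m$, a retrieved member $l$ must lie in $J$. It thus gives a pair $\{m,l\}\subseteq U$ with $m\le N-k<l\le m+k$. The catalog contains at most $k(k+1)/2$ pairs of this form, and each lies in $U$ with probability $k(k-1)/(N(N-1))$. Adding the case $U=J$ and using $\binom Nk\ge\binom N2$, the consistency is at most
$$\frac{k+1}2\cdot\frac{k(k-1)}{N(N-1)}+\binom Nk^{-1}\le\frac{k^3-k+4}{2N(N-1)}\le\frac{k^3}{N(N-1)}.$$

### D.2 Cosine Retrieval

We may use sums in place of averages, since rankings are unchanged. For $i\in U$, let $o(U,i)$ be the number of outsiders ranked ahead of $i$.

Adding $X_i$ to a query raises the score of $i$ by $\|X_i\|$, and by the Cauchy–Schwarz inequality it raises no other score by more. An outsider ahead of $i$ for $U$ is therefore also ahead of $i$ for $U\setminus\{i\}$. Choose $U$ and then $i\in U$ uniformly. Given $U\setminus\{i\}$, the item $i$ is uniform among the $N-k+1$ remaining items. Hence $o(U,i)$ is stochastically at most a uniform variable on $\{0,\dots,N-k\}$.

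Let $\theta=1/e$, and define a nonincreasing function by $y(0)=1-\theta$ and
$$y(x)=\min\Big\{1-\theta,\ \frac{\theta\max(k-x,0)}x\Big\},\qquad x>0.$$
Suppose that $h$ members of $U$ are in the top $k$. Each of the other $k-h$ members is preceded by at least $k-h$ outsiders, so
$$\sum_{i\in U}y(o(U,i))\le(1-\theta)h+\theta h=h.$$
Taking expectations and using $N\ge2k$, the consistency is at least
$$\frac1{N-k+1}\sum_{x=0}^{k-1}y(x)\ \ge\ \frac1{N-k+1}\int_0^ky(x)\,dx=\frac{k\,\theta\ln(1/\theta)}{N-k+1}=\frac{k}{e(N-k+1)}.\qquad∎$$
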